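\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Div}{\operatorname{Div}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{{\Large\bf The least order and least degree of Stein operators for nondegenerate Gaussian polynomials}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F$ be a polynomial of degree $q\ge3$ in $n$ independent standard Gaussian variables, with leading form $f$. We determine the least order and the least coefficient degree of its polynomial Stein operators, under an explicit nondegeneracy condition. The condition holds for almost every polynomial and for almost every element of the $q$th Wiener chaos over $\R^n$. The least degree is the number $\nu$ of complex solutions of $\nabla f(u)=u$, counted up to symmetry, and the least order is $q(\nu-1)/(q-2)$. For almost every polynomial, $\nu=(q-1)^n$. Under the same condition, every polynomial Stein operator comes from a single Gaussian integration by parts. For all Gaussian polynomials, degenerate or not, we obtain Stein operators along an explicit hyperbola in the order--degree plane, whose asymptotes are the generic least values. We also show that, in a finite sum of Wiener chaoses, linear coefficients are impossible beyond the second chaos.
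\end{abstract}

\tableofcontents

\section{Introduction and overview}
\subsection{On Stein operators}

To apply Stein's method to a target $F$, one first needs an operator whose range has mean zero under the law of $F$. The Malliavin--Stein method \cite{NP} works best with operators of the form
\begin{equation}\label{eq:A}
\mathcal Ah(y)=\sum_{j=0}^T\sum_{l=0}^m c_{jl}\,y^l\,h^{(j)}(y),\qquad c_{jl}\in\R .
\end{equation}
We call $\mathcal A$ a \emph{Stein operator} for $F$ if $\E[\mathcal Ah(F)]=0$ for all $h$ in the Schwartz space. We write $\St_{T,m}(F)$ for the vector space of Stein operators of the form \eqref{eq:A}. The \emph{order} and the \emph{degree} of a nonzero operator are the largest $j$ and the largest $l$ occurring in it. The \emph{least order} and the \emph{least degree} of $F$ are their minima, taken separately, over all nonzero Stein operators.

These two numbers measure the difficulty of a target. The first is the order of the simplest Stein equation available. The second is the order of the simplest linear differential equation with polynomial coefficients satisfied by the characteristic function. This paper computes both for nondegenerate polynomials in finitely many Gaussian variables.

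\subsection{The second Wiener chaos and beyond}

Let $N=(N_1,\dots,N_n)$ be a standard Gaussian vector and $H_q$ the $q$th Hermite polynomial. Arras, Azmoodeh, Poly and Swan \cite{AAPS} studied
\begin{equation}\label{eq:second}
F=\sum_{i=1}^n\lambda_iH_2(N_i),\qquad \lambda_i\text{ distinct and nonzero}.
\end{equation}
They found a Stein operator of order $n$ and degree $1$, using a first order equation for the characteristic function. They also showed that Malliavin calculus, as developed in \cite{APP}, yields the same operator.

Much less is known in higher chaoses. Gaunt \cite{Ga} found operators for $H_3(N_1)$ and $H_4(N_1)$. Azmoodeh, Gasbarra and Gaunt \cite{AGG} gave an algorithm which, for $n=1$, finds all operators of a given order and degree. They tabulated the simplest ones for the first Hermite polynomials, and described the leading coefficient for $H_q(N_1)$, which bounds the degree from below. They also showed that their method can miss operators when $n\ge2$. The link with the Weyl algebra and holonomic functions is developed in \cite{AGG2}. The bare existence of an operator for every Gaussian polynomial follows from Bernstein's theory \cite{Be}. Minimality is harder, because a computer search in bounded degree cannot exclude an operator of low order and very high degree; see the discussion in \cite[Section 3.1]{GMS}. We know of no earlier formula for the least order or the least degree when $q\ge3$ and $n\ge2$.

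We replace the scalar equation of \cite{AAPS} by a first order system. Its construction is classical: it is the Griffiths--Dwork reduction (see \cite{BLS}), combined with formal saddle point expansions \cite{Ph}. For Gaussian phases, Assaad \cite{As} recently computed the rank of this system and identified the expansion at the origin with the moment series. He also observed that the real Gaussian integral need not generate the whole system. The system alone therefore gives only upper bounds.

Our lower bounds come from an irreducibility theorem, Theorem \ref{thm:irr}. It shows that, once symmetries are removed, the law of a nondegenerate polynomial detects every complex saddle point. This is in the spirit of the Gabrielov--Lazzeri theorem on the connectedness of Dynkin diagrams \cite[Vol.~II]{AGV}. Our proof instead compares a Fuchs relation with a duality of Cayley--Bacharach type \cite{EGH}. Hyperbolic trade-offs between order and degree are familiar in computer algebra \cite{CK}.

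\section{Minimal Stein operators and main results}

Throughout, $q\ge3$ and $n\ge1$. Given an integer $\nu$, we set
\begin{equation}\label{eq:rho}
\rho=\frac{q(\nu-1)}{q-2},\qquad \gamma=\frac{\nu(\rho-n)}2 .
\end{equation}
Proofs not given here are in Section \ref{sec:proofs}.

\subsection{Stein operators for arbitrary Gaussian polynomials}

\begin{thm}\label{thm:upper}
Let $P$ be any real polynomial of degree at most $q$ on $\R^n$, and $F=P(N)$. Put $\nu=(q-1)^n$. If $q$ is even and $P(-x)=P(x)$, one may take $\nu=((q-1)^n+1)/2$ instead. Then, for $T\ge0$ and $m\ge\nu$,
\begin{equation}\label{eq:hyp}
\dim\St_{T,m}(F)\ \ge\ (T-\rho+1)(m-\nu+1)-\gamma .
\end{equation}
In particular, $F$ has a nonzero Stein operator of order at most $\rho$ and degree at most $\nu+\gamma$, and one of degree at most $\nu$ and order at most $\rho+\gamma$.
\end{thm}

\begin{rem}
In the even case $\rho=\frac q2\sum_{i=0}^{n-1}(q-1)^i$. Putting $q=2$ formally gives $\nu=1$, $\rho=n$ and $\gamma=0$, the values of \cite{AAPS}. The order $n$ is optimal for \eqref{eq:second}. Indeed, with $\Phi(t)=\E[e^{tF}]$, the function $\Phi^{(l)}/\Phi$ has a pole of order exactly $l$ at each point $1/(2\lambda_i)$. So the leading coefficient of any equation $\sum c_{jl}t^j\Phi^{(l)}=0$ vanishes at these $n$ points.
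\end{rem}

\subsection{The least order and the least degree}

Let $P$ have degree $q$, and let $f$ and $g$ be its homogeneous parts of degrees $q$ and $q-1$. Set
\[
E=\{u\in\CC^n:\nabla f(u)=u\}.
\]
The nonzero points of $E$ are suitably scaled eigenvectors of the symmetric tensor $f$, in the sense of \cite{CS}. Let $G\subset O(n)$ be a finite group leaving $P$ invariant. It acts on $E$.

\begin{definition}\label{def:nd}
The polynomial $P$ is \emph{nondegenerate} with group $G$ if:
\begin{itemize}
\item[(N1)] $\nabla f(x)\ne0$ for all $x\in\CC^n\setminus\{0\}$;
\item[(N2)] $I-\nabla^2f(u)$ is invertible for all $u\in E$;
\item[(N3)] whenever $u,v\in E$ and $f(u)=f(v)$, either $v\in Gu$, or else $q$ is even, $-v\in Gu$ and $g(u)\ne0$.
\end{itemize}
\end{definition}

Under (N1) and (N2), B\'ezout's theorem gives $|E|=(q-1)^n$. Apart from invariance under $G$, nothing is required of the terms of $P$ of degree below $q-1$.

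For a nonzero operator \eqref{eq:A}, define its \emph{weight} $W$ and its \emph{symbol} $\chi$ by
\[
W=\max\{ql-(q-2)j:\ c_{jl}\ne0\},\qquad \chi(y)=\sum_{ql-(q-2)j=W}c_{jl}\,y^l .
\]

\begin{thm}[Least order and least degree]\label{thm:main}
Let $P$ be nondegenerate with group $G$, let $F=P(N)$, and let $\nu=|E/G|$.
\begin{itemize}
\item[(i)] The least degree of $F$ is $\nu$, and its least order is $\rho=q(\nu-1)/(q-2)$.
\item[(ii)] Inequality \eqref{eq:hyp} holds with this value of $\nu$.
\item[(iii)] The symbol of every nonzero Stein operator vanishes at $f(u)$ for all $u\in E$.
\item[(iv)] Let $\mathcal A$ be a Stein operator of degree $\nu$. If $F'$ has finite moments of all orders and $\E[\mathcal Ah(F')]=0$ for all polynomials $h$, then $F'$ and $F$ have the same moments.
\end{itemize}
\end{thm}

\begin{prop}\label{prop:generic}
Lebesgue-almost every polynomial of degree at most $q$ on $\R^n$ is nondegenerate with trivial group. Almost every element of the $q$th Wiener chaos over $\R^n$ is nondegenerate, with trivial group if $q$ is odd and with group $\{\pm I\}$ if $q$ is even.
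\end{prop}

Thus the bounds $\rho$ and $\nu$ of Theorem \ref{thm:upper} are sharp for every $q$ and $n$, and they are attained almost everywhere.

\begin{ex}
Almost every element of the third chaos over $\R^n$ has least degree $2^n$ and least order $3(2^n-1)$. In the fourth chaos these numbers are $(3^n+1)/2$ and $3^n-1$. In the second chaos they are $1$ and $n$.
\end{ex}

Under further assumptions, \eqref{eq:hyp} eventually counts all Stein operators.

\begin{prop}\label{prop:count}
In the setting of Theorem \ref{thm:main}, suppose that $f$ separates the $G$-orbits in $E$. Suppose also that $\nabla^2P$ is invertible at every complex critical point of $P$, and that $P$ separates the $G$-orbits of these points. Then \eqref{eq:hyp} is an equality for all sufficiently large $m$ and all $T\ge\rho+\gamma$.
\end{prop}

\subsection{A Fourier approach through first order systems}\label{sec:system}

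Put $\tau=1/t$ and $S=tP(x)-\frac12x\cdot x$. For a vector field $v$, let $\delta v=x\cdot v-\dv v$ be its Gaussian divergence, and set
\[
\Div v=\tau e^{-S}\dv(e^Sv)=v\cdot\nabla P-\tau\,\delta v .
\]
If $v\in\CC[x,\tau]^n$ and $t\ne0$ is purely imaginary, integration by parts gives
\begin{equation}\label{eq:ibp}
\E\big[(\Div v)(N,\tau)\,e^{tF}\big]=0 .
\end{equation}
This suggests the $\CC[\tau]$-module
\[
M=M(P)=\CC[x,\tau]^G\big/\{\Div v:\ v\in\CC[x,\tau]^n\text{ is $G$-equivariant}\}.
\]
We write $[w]$ for the class of $w$. Differentiating $\E[w\,e^{tF}]$ in $t$ amounts to applying
\[
Y=e^{-S}\,\partial_t\,e^S=-\tau^2\partial_\tau+P
\]
to $w$. Since $Y\Div v=\Div(Yv-\tau v)$, the operator $Y$ acts on $M$, and $Y^l[1]=[P^l]$. We shall see that, under (N1) and (N2), $M$ is free of rank $|E/G|$. The matrix of $Y$ is the first order system that we use.

\begin{thm}[Irreducibility]\label{thm:irr}
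If $P$ is nondegenerate with group $G$, then $M\otimes\CC(t)$ has no $Y$-stable subspace other than $0$ and itself.
\end{thm}

\begin{ex}
For $P=x^3-3x$, a basis of $M$ is $[1],[x]$. The relations given by $v=1,x,x^2$ lead to
\[
Y[1]=\Big(\frac{\tau^2}9-2\Big)[x],\qquad Y[x]=-2[1]+\Big(\frac{\tau^3}{27}-\tau\Big)[x].
\]
Eliminating $[x]$ gives Gaunt's operator \cite{Ga}
\[
486(4-y^2)h^{(5)}-486yh^{(4)}+27(y^2-8)h'''+99yh''+6h'-yh .
\]
Here $\nu=2$, $\rho=3$ and $\gamma=2$, and the operator has degree $\nu$ and order $\rho+\gamma$.
\end{ex}

The agreement between the Fourier and Malliavin constructions in \cite{AAPS} has the following counterpart.

\begin{thm}\label{thm:div}
Let $P$ be nondegenerate. A nonzero operator \eqref{eq:A} of order $T$ is a Stein operator for $P(N)$ if and only if there are polynomial vector fields $v_0,\dots,v_{T-1}$ such that, for every smooth $h$,
\begin{equation}\label{eq:div}
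(\mathcal Ah)(P)=\delta\Big(\sum_{j=0}^{T-1}h^{(j)}(P)\,v_j\Big)\qquad\text{on }\R^n .
\end{equation}
\end{thm}

\subsection{Application: Hermite combinations and the Wiener space}

The direct analogues of \eqref{eq:second} are linear combinations of independent copies of $H_q(N_1)$. Set $\kappa=q-2$ if $q$ is odd and $\kappa=(q-2)/2$ if $q$ is even. For real $\lambda_i\ne0$, choose $z_i\in\CC$ with $z_i^{q-2}=1/\lambda_i$.

\begin{cor}\label{cor:hermite}
In each of the following cases, the least degree of $F$ is $\nu$ and its least order is $q(\nu-1)/(q-2)$.
\begin{itemize}
\item[(a)] $F=\sum_{i=1}^n\lambda_iH_q(N_i)$ and $\nu=(\kappa+1)^n$, provided that the sums $\sum_i\omega_iz_i^2$, where each $\omega_i$ is $0$ or a $\kappa$th root of unity, are distinct.
\item[(b)] $q\in\{3,4\}$, $F=\sum_{i=1}^d\lambda_i\sum_{j=1}^{m_i}H_q(N_{ij})$ with independent standard Gaussian $N_{ij}$, and $\nu=\prod_i(m_i+1)$, provided that the sums $\sum_ik_iz_i^2$ with integers $0\le k_i\le m_i$ are distinct.
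\end{itemize}
Both provisos hold for almost all $(\lambda_i)$.
\end{cor}

\begin{proof}
Condition (N1) is clear. A coordinate of $u\in E$ with coefficient $\lambda_i$ is either $0$ or a $(q-2)$th root of $1/(q\lambda_i)$. Hence $I-\nabla^2f(u)$ is diagonal with entries $1$ or $2-q$, which gives (N2). Let $G$ be generated by the permutations within each block in case (b), and by all sign changes if $q$ is even. Since $qf(u)=u\cdot u$, the listed sums are, up to a common factor, the values of $f$ on the orbits. So (N3) holds, and Theorem \ref{thm:main} applies. Finally, a coincidence between two sums is a nontrivial linear relation among the numbers $|\lambda_i|^{-2/(q-2)}$, and so defines a null set.
\end{proof}

\begin{ex}
For odd $q$, the variable $H_q(N_1)$ has least order $q$ and least degree $q-1$, and $\St_{T,m}\neq0$ for $(T,m)=(q,\frac{q^2-1}2)$ and $(\frac{q^2+1}2,q-1)$. For $q=2k$ both least values equal $k$, and $\St_{T,m}\neq0$ for $(T,m)=(k,\frac{k(k+1)}2)$ and $(\frac{k(k+1)}2,k)$.
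\end{ex}

No target of the same chaos order does better, even with infinitely many variables.

\begin{prop}\label{prop:floor}
Let $F$ belong to a finite sum of Wiener chaoses of an arbitrary isonormal process, with highest nonzero component of order $q\ge3$. Every nonzero Stein operator for $F$ has order at least $q/\gcd(q,2)$ and degree at least $\kappa+1$. In particular, none has linear coefficients.
\end{prop}

\begin{cor}
In the $q$th chaos over an infinite-dimensional separable Hilbert space, the elements that admit a nonzero Stein operator form a dense but meagre set.
\end{cor}

\begin{proof}
Density follows from Theorem \ref{thm:upper}. The set $\{F:\St_{T,m}(F)\ne0\}$ is closed, as one sees by normalizing the coefficients and extracting a subsequence. Every nonempty open set contains nondegenerate elements in arbitrarily many variables, with groups as in Proposition \ref{prop:generic}. So this closed set has empty interior by Theorem \ref{thm:main}.
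\end{proof}

\begin{rem}
We prove that the two asymptotes in \eqref{eq:hyp} are optimal, but we do not claim that $\St_{T,m}=0$ at every point below the hyperbola. Theorem \ref{thm:main}(iv) concerns moments, not laws. We also leave open whether a chaos element that depends on infinitely many Gaussian directions can have a nonzero Stein operator.
\end{rem}

\section{Proofs}\label{sec:proofs}

The next five lemmas assume only (N1) and (N2). We put $\nu=|E/G|$ and $\sigma=n(q-2)$, and denote an orbit by any of its points.

Let $J=\CC[x]/(\partial_1f,\dots,\partial_nf)$. We use the following classical consequences of (N1), for which see \cite[Vol.~I]{AGV}. The graded algebra $J$ has dimension $(q-1)^n$. Its top component $J_\sigma$ is the line spanned by $\det\nabla^2f$. Multiplication $J_j\times J_{\sigma-j}\to J_\sigma$ is a perfect pairing.

Choose invariant forms $b_i$, of degrees $d_i$, whose classes are a basis of $J^G$. For a set $I$ of indices, write $b_I=\bigwedge_{i\in I}b_i$ and $d_I=\sum_{i\in I}d_i$. Let $(e_u)$ be the standard basis of the space $\mathcal C$ of complex functions on $E/G$, and write $e_A=\bigwedge_{u\in A}e_u$ for $A\subset E/G$.

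\begin{lem}\label{lem:CB}
The restrictions of the $b_i$ to $E$ are a basis of $\mathcal C$, and $\sum_id_i=\nu\sigma/2$. If $A\subset E/G$ has $k$ elements, $0<k<\nu$, then the expansion of $e_A$ in the basis $(b_I)$ of $\bigwedge^k\mathcal C$ involves some $I$ with $d_I>k\sigma/2$.
\end{lem}

\begin{proof}
Filter the functions on $E$ by polynomial degree. Since $\partial_af=x_a$ on $E$, the associated graded algebra is a quotient of $J$. It equals $J$, because the dimensions agree. Now take invariants. The $b_i$ with $d_i\le j$ are then a basis of the space $\mathcal C_j\subset\mathcal C$ of functions of degree at most $j$. As $G$ is orthogonal, it fixes $\det\nabla^2f$. So the pairing stays perfect on $J^G$, and $\sum d_i=\nu\sigma/2$.

Let $\ell$ be a linear form on $\mathcal C$ with kernel $\mathcal C_{\sigma-1}$. The bilinear form $\ell(ab)$ is nondegenerate, since its graded version is. It is diagonal in the basis $(e_u)$. Hence $\ell(e_u)\ne0$ for all $u$, and the form is nondegenerate on $U=\operatorname{span}\{e_u:u\in A\}$.

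Put $n_j=\dim(U\cap\mathcal C_j)$. The spaces $\mathcal C_j$ and $\mathcal C_{\sigma-1-j}$ are orthogonal, so $n_j+n_{\sigma-1-j}\le k$. For $j=0$ the inequality is strict: $n_0=0$ because $A\ne E/G$, and $n_{\sigma-1}=k-1$. Thus the degrees of a basis of $U$ adapted to the filtration add up to
\[
\sum_{j=0}^{\sigma-1}(k-n_j)>\frac{k\sigma}2 .
\]
The leading terms of this basis are independent in $J^G$, and its exterior product is a nonzero multiple of $e_A$. The claim follows.
\end{proof}

\begin{lem}\label{lem:red}
If $w(x)$ is an invariant form of degree $d$, then $[w]$ is a linear combination of elements $\tau^j[b_i]$ with $j\ge0$ and $d_i+(q-2)j\le d$. When $P=f$, these elements can be taken to satisfy $d_i+qj\ge d$ as well.
\end{lem}

\begin{proof}
Write $w=\sum_{d_i=d}c_ib_i+v\cdot\nabla f$, with $v$ homogeneous of degree $d-q+1$. By averaging, we may take $v$ equivariant. Then
\[
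[v\cdot\nabla f]=-[v\cdot\nabla(P-f)]+\tau[x\cdot v]-\tau[\dv v].
\]
The first polynomial on the right has degree at most $d-1$, and vanishes if $P=f$. The other two are forms of degrees $d-q+2$ and $d-q$. We conclude by induction on $d$.
\end{proof}

Let $\LL=\CC((1/r))$, where $r^{q-2}=\tau$. A prime denotes $\frac d{dt}=-\frac{r^{q-1}}{q-2}\frac d{dr}$, and $O(r^k)$ denotes a series of degree at most $k$. For $p\in\CC r^2+\CC r$, let $\LL_p$ be $\LL$ with the operator $\frac d{dt}+p'$. Every nonzero $h\in\LL$ satisfies $h'/h=O(r^{q-2})$, whereas $p'$ has degree $q$ or $q-1$ if $p\ne0$. So the simple differential modules $\LL_p$ are pairwise non-isomorphic.

For $u\in E$, Euler's identity gives $u\cdot u=qf(u)$. We put
\[
c(u)=f(u)-\tfrac12u\cdot u=-\tfrac{q-2}2f(u),\qquad p_u=c(u)r^2+g(u)r .
\]

\begin{lem}\label{lem:formal}
There are $\CC[\tau]$-linear maps $s_u:M\to\LL$, $u\in E/G$, with the following properties.
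\begin{itemize}
\item[(a)] $s_uY=(\frac d{dt}+p_u')s_u$.
\item[(b)] $s_u[w]=w(u)r^d+O(r^{d-1})$ for every invariant form $w(x)$ of degree $d$.
\item[(c)] $s_0[w]=\sum_{k\ge0}\E[w(N)F^k]\,t^k/k!$ for $w\in\CC[x]^G$.
\item[(d)] If $q$ is even, $s_{-u}$ is obtained from $s_u$ by changing $r$ into $-r$.
\end{itemize}
Moreover, $M$ is free with basis $([b_i])$, and $s=\sum_us_ue_u$ is an isomorphism
\begin{equation}\label{eq:dec}
M\otimes\LL\ \simeq\ \bigoplus_{u\in E/G}\LL_{p_u}e_u .
\end{equation}
\end{lem}

\begin{proof}
Substitute $x=ru+z$. Since $\nabla f(u)=u$,
\[
S=p_u(r)+Q_u(z)+R_u(z,r),\qquad R_u\in r^{-1}\CC[z,r^{-1}],
\]
where $Q_u$ is a quadratic polynomial with Hessian $\nabla^2f(u)-I$. By (N2) there is a unique linear form $\langle\cdot\rangle_u$ on $\CC[z]$ such that $\langle1\rangle_u=1$ and $\langle\partial_ah+h\,\partial_aQ_u\rangle_u=0$ for all $a$ and $h$. It is the formal Gaussian expectation given by Wick's formula. Define, coefficient by coefficient,
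\[
s_u(w)=\big\langle w(ru+z,r^{q-2})\,e^{R_u}\big\rangle_u .
\]
Then $s_u(\Div v)=0$ for every polynomial vector field $v$. On invariant polynomials, $s_u$ depends only on the orbit of $u$. Differentiation at fixed $z$ gives
\[
s_u(w)'+p_u's_u(w)=s_u(Yw)+r't\,s_u(\Div(wu))=s_u(Yw),
\]
which is (a). Properties (b) and (d) are immediate. For (c), note that $p_0=0$, $Q_0=-\frac12z\cdot z$ and $R_0=tP(z)$.

By (b) and Lemma \ref{lem:CB},
\begin{equation}\label{eq:det}
\det(s_u[b_i])\ \text{ is nonzero, of degree }\nu\sigma/2\text{ in }r .
\end{equation}
The $[b_i]$ generate $M$ by Lemma \ref{lem:red}, so the last two assertions follow.
\end{proof}

We first prove a form of irreducibility for homogeneous polynomials.

\begin{lem}\label{lem:hom}
Let $A\subset E/G$ have $k$ elements, $0<k<\nu$. No $Y$-stable subspace $K$ of $M(f)\otimes\CC(t)$ satisfies $s(K\otimes\LL)=\bigoplus_{u\in A}\LL e_u$.
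\end{lem}

\begin{proof}
Suppose that $K$ exists. Choose a generator $\omega=\sum a_{I,j}\tau^jb_I$ of the line $\bigwedge^kK$ whose coordinates are coprime polynomials in $\tau$. The operator $Y$ acts on exterior powers by the Leibniz rule, and it preserves both this line and $\bigwedge^kM(f)$. Hence $Y\omega=a\,\omega$ for a polynomial $a=a_0+a_1\tau+\cdots$. Over the pairs with $a_{I,j}\ne0$, set
\[
D_+=\max\,\big(d_I+(q-2)j\big),\qquad D_-=\min\,(d_I+qj).
\]
By coprimality one of these pairs has $j=0$. Therefore $D_-\le D_+$. We now compute $a_1$ in two ways.

\emph{At $\tau=\infty$.} We have $s(\omega)=h\,e_A$ with $h\in\LL$. By Lemma \ref{lem:formal}(b), $s(\omega)=O(r^{D_+})$, and the coefficient of $r^{D_+}$ is $\sum a_{I,j}b_I\in\bigwedge^k\mathcal C$, summed over the pairs attaining $D_+$. This sum is nonzero, since each $I$ occurs at most once. So $h$ has degree $D_+$, and $e_A$ is a combination of $b_I$ with $d_I\le D_+$. Lemma \ref{lem:CB} gives
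\begin{equation}\label{eq:big}
D_+>k\sigma/2 .
\end{equation}
Also $a=\sum_{u\in A}p_u'+h'/h$. Comparing coefficients of $r^{q-2}$, we get $a_1=-D_+/(q-2)$.

\emph{At $\tau=0$.} The relation $[\Div(b_i\,x)]=0$ reads
\begin{equation}\label{eq:euler}
-qt\,Y[b_i]=(n+d_i)[b_i]-[(x\cdot x)\,b_i].
\end{equation}
Give $\tau^jb_I$ the grade $d_I+qj$. By \eqref{eq:euler} and Lemma \ref{lem:red},
\[
-qt\,Y(\tau^jb_I)=(kn+d_I+qj)\,\tau^jb_I+\text{terms of higher grade}.
\]
Compare the terms of lowest grade in $-qtY\omega=-qta\,\omega$. This gives $a_0=0$, and then $-qa_1=kn+D_-$.

Combining the two computations,
\[
\frac{qD_+}{q-2}=kn+D_-\le kn+D_+ .
\]
Thus $D_+\le kn(q-2)/2=k\sigma/2$, contradicting \eqref{eq:big}.
\end{proof}

To pass from $f$ to $P$ we use the asymptotic existence theorem for linear differential systems (\cite{Wa}, \cite[Chapter 7]{PS}), in the following form.

\medskip\noindent
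(AE) \emph{Let $K$ be a differential module over $\CC(t)$ with $K\otimes\LL\simeq\bigoplus_i\LL_{p_i}$, and fix a basis of $K$. Along any ray $r\to\infty$, the equation $Y\xi=0$ has a basis of analytic solutions $e^{-p_i}V_i(r)$, where the matrix $(V_i)$ and its inverse grow at most polynomially.}

\begin{proof}[Proof of Theorem \ref{thm:irr}]
Suppose that $K$ is a $Y$-stable subspace of dimension $k$, with $0<k<\nu$. By (N3), the $p_u$ attached to distinct orbits are distinct. So \eqref{eq:dec} gives $s(K\otimes\LL)=\bigoplus_{u\in A}\LL e_u$, where $A=\{u:s_u(K)\ne0\}$. If $q$ is even, then $A=-A$ by Lemma \ref{lem:formal}(d). Using (N3) again, we get in all cases
\begin{equation}\label{eq:sat}
u\in A\text{ and }c(v)=c(u)\quad\Longrightarrow\quad v\in A .
\end{equation}
We shall transport $K$ to $M(f)$ and contradict Lemma \ref{lem:hom}.

\emph{Step 1: transport.} Put $P_\epsilon=f+\epsilon(P-f)$, and carry out the construction of $M$ over $\CC[\tau,\tau^{-1},\epsilon]$. The resulting module is generated by the $[b_i]$, by the proof of Lemma \ref{lem:red}. It is free, because the $[b_i]$ are independent for each value of $\epsilon$. It carries the commuting operators $Y$ and
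\[
Z=e^{-S}\partial_\epsilon e^S=\partial_\epsilon+t(P-f).
\]
Write $Z[b_i]=\sum_lB_{li}(\tau,\epsilon)[b_l]$. As $P-f$ has degree at most $q-1$, Lemma \ref{lem:red} gives $|r^{d_l-d_i}B_{li}|\le C|r|$ for $|r|\ge1$ and $0\le\epsilon\le1$.

Solve $Z\xi=0$ from $\epsilon=1$ to $\epsilon=0$. This defines an invertible matrix $\Theta(\tau)$, holomorphic and single-valued on $\CC\setminus\{0\}$. Since $Y$ and $Z$ commute, $\Theta$ intertwines the operators $Y$ of $M(P)$ and $M(f)$. By Gronwall's inequality, with a larger $C$,
\begin{equation}\label{eq:theta}
\|\Theta^{\pm1}\|\le e^{C|r|}\qquad(|r|\ge1).
\end{equation}

\emph{Step 2: the transported subspace is rational.} As in Lemma \ref{lem:hom}, choose a generator $\omega$ of $\bigwedge^kK$ with coprime polynomial coordinates, so that $Y\omega=a\omega$ with $a\in\CC[\tau]$. Write $\sum_{u\in A}p_u=\alpha r^2+\beta r$. Then $a=(\alpha r^2+\beta r)'+O(r^{q-2})$, and hence
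\[
a=(\alpha r^2+\beta r)'+a_1\tau+a_0 .
\]
If $\beta\ne0$, then $r^{q-1}$ is a power of $\tau$, which forces $q=3$ and $r=\tau$. So in all cases
\[
\eta=e^{-\beta r-a_0t}\,\Theta\omega
\]
is holomorphic and single-valued for $\tau\ne0$. Moreover $\xi=e^{-\alpha r^2}t^{-a_1}\eta$ solves $Y\xi=0$ in $\bigwedge^kM(f)$.

By \eqref{eq:euler} and Lemma \ref{lem:red}, in the basis $\tau^{-d_i/q}[b_i]$ the operator $tY$ of $M(f)$ is $-\tau\partial_\tau$ plus a matrix bounded near $\tau=0$. So $\xi$ grows at most polynomially in sectors at $\tau=0$. Hence $\eta$ is meromorphic there.

Along any ray $r\to\infty$, (AE) gives
\[
\eta=t^{a_1}\sum_{B\subset E/G,\ |B|=k}\varkappa_B\,e^{(\alpha-c_B)r^2}V_B(r),\qquad c_B=\sum_{u\in B}c(u),
\]
where the $\varkappa_B$ are constants, and the matrix $(V_B)$ and its inverse grow at most polynomially. By \eqref{eq:theta}, $\|\eta\|\le e^{C'|r|}$. So $\varkappa_B=0$ whenever $(\alpha-c_B)r^2$ has positive real part on the ray. Thus $\eta$ grows at most polynomially on each ray. Since $|r|\le|\tau|$ near infinity, the Phragm\'en--Lindel\"of principle applies in each quadrant of the $\tau$-plane. It shows that $\eta$ is meromorphic at infinity.

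The coordinates of $\eta$ are therefore rational functions. Also $\eta$ is decomposable, and $Y\eta$ is proportional to $\eta$. So $K^f=\{v:v\wedge\eta=0\}$ is a $Y$-stable subspace of $M(f)\otimes\CC(t)$ of dimension $k$. Its solutions are the images under $\Theta$ of those of $K$.

\emph{Step 3: its formal type.} By \eqref{eq:dec}, $K^f\otimes\LL$ is a sum of modules $\LL_{c(u)r^2}$. Choose a ray on which distinct values $c(u)$ give distinct numbers $-\operatorname{Re}(c(u)r^2)/|r|^2$. By (AE), these numbers are the possible growth rates $\lim|r|^{-2}\log\|\xi\|$ of solutions. The dimensions of the spaces of solutions with at most a given rate determine the multiplicity of each value $c(u)$, both in $K$ and in $K^f$.

By \eqref{eq:theta}, $\Theta$ preserves growth rates. Hence $K^f\otimes\LL\simeq\bigoplus_{u\in A}\LL_{c(u)r^2}$. By \eqref{eq:sat}, each of these simple modules occurs with its full multiplicity in $M(f)\otimes\LL$. It follows that $s(K^f\otimes\LL)=\bigoplus_{u\in A}\LL e_u$, which Lemma \ref{lem:hom} excludes.
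\end{proof}

We now return to Stein operators. We may allow complex coefficients, since real and imaginary parts of Stein operators are Stein operators. Let
\[
\Lambda_m:\CC[\tau]^{m+1}\to M,\qquad (a_l)\mapsto\sum_{l=0}^ma_l\,[P^l].
\]
To the operator \eqref{eq:A} associate the vector $\widehat{\mathcal A}=(\sum_jc_{jl}\tau^{T-j})_{0\le l\le m}$. By \eqref{eq:ibp} and Fourier inversion,
\begin{equation}\label{eq:suff}
\Lambda_m\widehat{\mathcal A}=0\quad\Longrightarrow\quad\mathcal A\text{ is a Stein operator for }F .
\end{equation}
We use Forney's theorem on minimal bases \cite{Fo}. If a $\nu\times(m+1)$ polynomial matrix has rank $\nu$, its kernel has a basis of degrees $T_1,\dots,T_{m+1-\nu}$ with two properties. First, the kernel vectors of degree at most $T$ form a space of dimension $\sum_i(T-T_i+1)_+$. Second, $\sum_iT_i$ is the largest degree of a $\nu\times\nu$ minor, minus the degree of the greatest common divisor of these minors.

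\begin{lem}\label{lem:minor}
For $m\ge\nu$, every $\nu\times\nu$ minor of $\Lambda_m$ in the basis $([b_i])$ has degree at most $\rho(m-\nu+1)+\gamma$ in $\tau$. The bound is attained if $f$ separates the orbits in $E$.
\end{lem}

\begin{proof}
The minor with column set $L$ equals $\det(s_u[P^l])_{u,\,l\in L}/\det(s_u[b_i])$. In the numerator, the entries of the row $u=0$ are $O(1)$, and the others are $f(u)^lr^{ql}+O(r^{ql-1})$. So the numerator has degree in $r$ at most
\[
q\sum_{l=m-\nu+2}^ml=q(\nu-1)(m-\nu+1)+\frac{q\nu(\nu-1)}2 .
\]
Subtract $\nu\sigma/2$, by \eqref{eq:det}, and divide by $q-2$ to get the bound. For $L=\{0,m-\nu+2,\dots,m\}$, the coefficient of this top degree in the numerator is $\pm\det(f(u)^l)_{u\ne0,\ m-\nu+2\le l\le m}$. This Vandermonde-type determinant is nonzero if $f$ separates the orbits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The kernel of $s_0$ on $M\otimes\CC(t)$ is $Y$-stable and does not contain $[1]$. It is therefore zero, by Theorem \ref{thm:irr}. If $\mathcal A$ is a Stein operator, a cutoff argument gives $\E[\mathcal Ah(F)]=0$ for all polynomials $h$. By Lemma \ref{lem:formal}(c), this says that $s_0(\Lambda_m\widehat{\mathcal A})=0$. Since $M$ is free, we obtain the converse of \eqref{eq:suff}:
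\begin{equation}\label{eq:iff}
\mathcal A\text{ is a Stein operator for }F\quad\Longleftrightarrow\quad\Lambda_m\widehat{\mathcal A}=0 .
\end{equation}

The classes $[1],[P],\dots,[P^{\nu-1}]$ are independent over $\CC(t)$. Otherwise they would span a nonzero proper $Y$-stable subspace. So there is no nonzero Stein operator of degree less than $\nu$, and $\Lambda_m$ has rank $\nu$ for $m\ge\nu$. Forney's theorem and Lemma \ref{lem:minor} now give
\[
\dim\St_{T,m}(F)\ge(T+1)(m-\nu+1)-\sum_iT_i\ge(T-\rho+1)(m-\nu+1)-\gamma .
\]
This proves (ii). Taking $m=\nu$ and $T$ large shows that the least degree is $\nu$. Taking $T=\lfloor\rho\rfloor$ and $m$ large shows that the least order is at most $\rho$.

Next, $\frac d{dt}$ raises degrees in $r$ by at most $q-2$. So Lemma \ref{lem:formal}(a) gives
\[
\frac{s_u[P^l]}{s_u[1]}=(p_u')^l+O(r^{ql-2}),\qquad p_u'=f(u)r^q-\frac{g(u)}{q-2}r^{q-1}.
\]
Let $\mathcal A$ be a nonzero Stein operator, of weight $W$ and symbol $\chi$. Apply $s_u$ to the relation $\sum c_{jl}t^j[P^l]=0$. We get
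\[
r^W\chi\Big(f(u)-\frac{g(u)}{(q-2)r}\Big)=O(r^{W-1}),
\]
so $\chi(f(u))=0$. This is (iii). If $q$ is even, all the numbers $ql-(q-2)j$ are even, and the right-hand side improves to $O(r^{W-2})$. In that case $f(u)$ is a multiple root of $\chi$ whenever $g(u)\ne0$.

By (N3), $f(u)\ne0$ for $u\ne0$. Also, each value of $f$ is taken either on one orbit, or on two orbits with $q$ even and $g(u)\ne0$. Hence $\chi$ has at least $\nu-1$ nonzero roots, counted with multiplicity. Its extreme exponents $l$ thus differ by at least $\nu-1$. On the line $ql-(q-2)j=W$, the corresponding values of $j$ differ by at least $\rho$. So $\mathcal A$ has order at least $\rho$, which completes (i).

For (iv), the series $\Psi=\sum_k\E[F'^k]t^k/k!$ satisfies $\sum c_{jl}t^j\Psi^{(l)}=0$. Since $\mathcal A$ has degree $\nu$, the assignment $[P^l]\mapsto\Psi^{(l)}$, $0\le l<\nu$, defines a morphism of differential modules $M\otimes\LL\to\LL_0$. The module $\LL_0$ occurs only once in \eqref{eq:dec}, so this morphism is a constant multiple of $s_0$. Comparing constant terms gives $\Psi=s_0[1]$.
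\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
Conditions (N1) and (N2) define a Zariski open set of forms. It contains $\sum_ax_a^q$, so it has full measure. Near any form in this set, the points of $E$ are holomorphic functions of $f$. As $u$ is a critical point of $f-\frac12x\cdot x$, the derivative of $c(u)$ in the direction of a form $h$ is $h(u)$.

Suppose that $c(u)-c(v)$ vanishes identically near $f$. Then $h(u)=h(v)$ for all forms $h$ of degree $q$, so $v=\zeta u$ with $\zeta^q=1$. If $u\ne0$, the equations of $E$ also give $\zeta^{q-2}=1$. Hence $v=u$, or $q$ is even and $v=-u$. All other coincidences $f(u)=f(v)$ therefore occur only on a null set of real forms.

Given $f$, almost every $g$ is nonzero on $E\setminus\{0\}$. This proves the first assertion. For the second, $P\mapsto f$ is a linear bijection from the $q$th chaos onto the forms of degree $q$, and $P$ is even when $q$ is even.
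\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By the preceding proof, $P$ is a limit of nondegenerate polynomials $P_k$ with trivial group. If $q$ and $P$ are even, the $P_k$ can instead be taken even and nondegenerate with group $\{\pm I\}$. Theorem \ref{thm:main}(ii) gives \eqref{eq:hyp} for each $P_k$, with the stated $\nu$. For a Schwartz function $h$, the quantity $\E[\mathcal Ah(P(N))]$ is continuous in $(\mathcal A,P)$. By compactness of the Grassmannian, the lower bound on the dimension passes to the limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:count}]
Let $M'=\sum_l\CC[\tau][P^l]$. The quotient $M/\tau M$ is the invariant part of $\CC[x]/(\partial_1P,\dots,\partial_nP)$. By assumption this is the algebra of functions on the orbits of critical points, and it is spanned by the powers of $P$. Hence $M=M'+\tau M$.

As $M'$ has full rank, $M/M'$ is a finite-dimensional vector space. On it, $\tau$ is surjective, hence invertible, and $Y\tau^{-1}-\tau^{-1}Y$ is the identity. Taking traces gives $M=M'$.

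For large $m$ the map $\Lambda_m$ is thus surjective, so its maximal minors are coprime. Lemma \ref{lem:minor} gives $\sum_i(T_i-\rho)=\gamma$. Each $T_i$ is at least $\rho$ by Theorem \ref{thm:main}(i), hence at most $\rho+\gamma$. The result follows from \eqref{eq:iff} and Forney's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:div}]
If \eqref{eq:div} holds, then $\mathcal A$ is a Stein operator by Gaussian integration by parts.

Conversely, let $\mathcal A$ be a Stein operator of order $T$, so that $T\ge1$. Put $a_j(y)=\sum_lc_{jl}y^l$, $\delta_a=x_a-\partial_a$ and $\mathcal D_a=\delta_a-t\,\partial_aP$. The operators $\mathcal D_a$ commute. By \eqref{eq:iff},
\[
\sum_{j=0}^Tt^ja_j(P)=\sum_a\mathcal D_aV_a,\qquad V=\sum_{j=-i}^{T-1}t^jv_j,
\]
for some $i\ge0$ and polynomial vector fields $v_j$.

If $i\ge1$, the coefficient of $t^{-i}$ gives $\delta v_{-i}=0$. The linear map sending each monomial to the corresponding Hermite polynomial turns multiplication by $x_a$ into $\delta_a$. By exactness of the Koszul complex of $x_1,\dots,x_n$, there is thus a skew-symmetric polynomial matrix $\Omega$ with $(v_{-i})_a=\sum_b\delta_b\Omega_{ab}$. Replace $V_a$ by $V_a-t^{-i}\sum_b\mathcal D_b\Omega_{ab}$. This leaves $\sum_a\mathcal D_aV_a$ unchanged and lowers $i$ by one.

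We may therefore assume $i=0$. Then $a_j(P)=\delta v_j-v_{j-1}\cdot\nabla P$ for $0\le j\le T$, with $v_{-1}=v_T=0$. Taking real parts gives \eqref{eq:div}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:floor}]
By \cite[Theorem 6.12]{Ja}, there are $a,b>0$ such that $e^{-ay^{2/q}}\le\mathbb P(|F|>y)\le e^{-by^{2/q}}$ for large $y$. Write $\E[F^k]=(k!)^{q/2}\mu_k$. Then $|\mu_k|\le B^k$ for some $B\ge1$, and $\limsup|\mu_k|^{1/k}>0$.

Let $\mathcal A$ be a nonzero Stein operator of weight $W$. Test it on $y^k$ and divide by $(k!)^{q/2}k^{W/2}$. The term with index $(j,l)$ becomes a multiple of $\mu_{k+l-j}$. As $k\to\infty$, its coefficient tends to $c_{jl}$ if $ql-(q-2)j=W$, and to $0$ otherwise.

Suppose that the symbol has only one term. Then there is $C\ge1$ such that, for each $\varepsilon>0$, we have $|\mu_k|\le\varepsilon\max_{|i|\le C}|\mu_{k+i}|$ for all large $k$. Iterating gives $|\mu_k|\le\varepsilon^{\lfloor k/(2C)\rfloor}B^{2k}$ for large $k$. So $|\mu_k|^{1/k}\to0$, a contradiction.

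The symbol thus has at least two terms. Let $(j_0,l_0)$ index the lowest one. The index of any other differs from $(j_0,l_0)$ by a positive multiple of $(q,q-2)/\gcd(q,2)$. So the order is at least $q/\gcd(q,2)$, and the degree is at least $l_0+\kappa$.

Finally, if $l_0=0$, every other term of $\mathcal A$ has $j>j_0$, by maximality of $W$. Testing on $y^{j_0}$ would then give $c_{j_0l_0}=0$, which is false. Hence $l_0\ge1$.
\end{proof}

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}
\bibitem{AGV} V.~I. Arnold, S.~M. Gusein-Zade and A.~N. Varchenko, \emph{Singularities of Differentiable Maps}, Vols.~I and II, Birkh\"auser, 1985 and 1988.
\bibitem{AAPS} B. Arras, E. Azmoodeh, G. Poly and Y. Swan, Stein characterizations for linear combinations of gamma random variables, \emph{Braz. J. Probab. Stat.} 34 (2020); arXiv preprint, 2017.
\bibitem{As} O.~J. Assaad, Correlated Gaussian moments determine polynomials up to orthogonal equivalence, arXiv:2608.14475.
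\bibitem{AGG} E. Azmoodeh, D. Gasbarra and R.~E. Gaunt, On algebraic Stein operators for Gaussian polynomials, \emph{Bernoulli} 29 (2023); arXiv:1912.04605.
\bibitem{AGG2} E. Azmoodeh, D. Gasbarra and R.~E. Gaunt, Polynomial Stein operators: a noncommutative algebra perspective, arXiv:2212.07321.
\bibitem{APP} E. Azmoodeh, G. Peccati and G. Poly, Convergence towards linear combinations of chi-squared random variables: a Malliavin-based approach, \emph{S\'eminaire de Probabilit\'es XLVII}, Springer, 2015.
\bibitem{Be} I.~N. Bernstein, The analytic continuation of generalized functions with respect to a parameter, \emph{Funct. Anal. Appl.} 6 (1972).
\bibitem{BLS} A. Bostan, P. Lairez and B. Salvy, Creative telescoping for rational functions using the Griffiths--Dwork method, \emph{Proc. ISSAC 2013}.
\bibitem{CS} D. Cartwright and B. Sturmfels, The number of eigenvalues of a tensor, \emph{Linear Algebra Appl.} 438 (2013).
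\bibitem{CK} S. Chen and M. Kauers, Trading order for degree in creative telescoping, \emph{J. Symbolic Comput.} 47 (2012).
\bibitem{EGH} D. Eisenbud, M. Green and J. Harris, Cayley--Bacharach theorems and conjectures, \emph{Bull. Amer. Math. Soc.} 33 (1996).
\bibitem{Fo} G.~D. Forney, Minimal bases of rational vector spaces, with applications to multivariable linear systems, \emph{SIAM J. Control} 13 (1975).
\bibitem{Ga} R.~E. Gaunt, Stein operators for variables form the third and fourth Wiener chaoses, \emph{Statist. Probab. Lett.} 145 (2019); arXiv:1805.08830.
\bibitem{GMS} R.~E. Gaunt, G. Mijoule and Y. Swan, Some new Stein operators for product distributions, arXiv:1901.11460.
\bibitem{Ja} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{NP} I. Nourdin and G. Peccati, \emph{Normal Approximations with Malliavin Calculus}, Cambridge University Press, 2012.
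\bibitem{Ph} F. Pham, Vanishing homologies and the $n$ variable saddlepoint method, \emph{Proc. Sympos. Pure Math.} 40, Part 2 (1983).
\bibitem{PS} M. van der Put and M.~F. Singer, \emph{Galois Theory of Linear Differential Equations}, Springer, 2003.
\bibitem{Wa} W. Wasow, \emph{Asymptotic Expansions for Ordinary Differential Equations}, Interscience, 1965.
\end{thebibliography}
\end{document}
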